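\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Proof of $O(1/T)$ Time-Average Convergence in Network Positive-Negative Definite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Bailey's theorem that alternating gradient descent is recurrent, has bounded orbits, and has $O(1/T)$ time-average convergence to the set of Nash equilibria in network positive-negative definite games.
The proof writes one iteration as $Lz^{t+1}=L^\intercal z^t$ for a triangular matrix $L$.
It uses no measure theory and no spectral decomposition of the game.
It gives recurrence for every initial condition rather than almost every one, under a condition on the learning rates that is tight in every game.
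\end{abstract}

\section{Introduction}

This paper concerns learning in the unconstrained network games
\begin{align*}
\max_{x_i\in \mathbb{R}^{S_i}} \left\langle x_i,\ P_i\sum_{j\neq i} A^{(ij)} x_j - b_i\right\rangle \qquad i=1,\dots,N,
\end{align*}
where each $P_i$ is positive definite and $A^{(ji)}=-[A^{(ij)}]^\intercal$.
Bailey \cite{Bailey} introduced these \emph{positive-negative definite} games, which reduce to network zero-sum games when $P_i=I$.
His main result \cite[Theorem 5.10]{Bailey} makes three claims about alternating gradient descent with small enough fixed learning rates.
Almost every orbit is recurrent, every orbit obeys an explicit bound, and the time-averaged strategies approach the set of Nash equilibria at rate $O(1/T)$.

Two methods have been used for results of this kind.
The first is the energy method of Bailey, Gidel and Piliouras \cite{BGP}, which \cite{Bailey} extends (see also \cite{KB}).
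It computes the change in the norm of each side's strategy and combines the two formulas into an invariant, which bounds the orbits.
Recurrence then takes a second conservation law.
A Jacobian computation and the change of variables theorem show that volume is preserved, and the Poincar\'e recurrence theorem is applied.

The second method is spectral.
Eigenvalue calculations give bounded orbits in 2-agent zero-sum games \cite{Gidel,ZWLG}, and Xue and Bailey \cite{XBtransfer} use the real Schur form to carry convergence rates from scalar games to networks.
This route needs a decomposition of the game, an analysis of the scalar case, and separate treatment of the kernel.
Games on the simplex pose a different problem, for which an $O(1/T)$ rate was recently proved with two agents \cite{Nan}; we do not consider them.

\subsection{Our Motivations}

In the Gauss--Seidel view of alternating updates \cite{ZY}, the lower triangular part of the game acts on the new strategies and the upper triangular part acts on the old ones.
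In a zero-sum game, each part is minus the transpose of the other.
Moving the new strategies to the left-hand side therefore gives an equation $Lz^{t+1}=L^\intercal z^t$.

The matrix $L^{-1}L^\intercal$ is familiar in matrix analysis as a generalized Cayley transform, or cosquare.
It is known to be similar to a unitary matrix when $L+L^\intercal$ is positive definite \cite{Fan,DJ}.
The case $L+L^\intercal=2I$ is the ordinary Cayley transform, which Xue and Bailey \cite{XBmid} use to analyze implicit midpoint gradient descent.
Our observation is that the explicit, alternating algorithm has the same form.
We prove the little we need about this form directly.

\subsection{Our Contributions}

We prove all three parts of Bailey's theorem (Theorem \ref{thm:main}) from the equation $Lz^{t+1}=L^\intercal z^t$.
The energy no longer has to be assembled from separate identities: it is $\langle z,Lz\rangle$, and it is conserved by the definition of the transpose.
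The same conservation law, applied to the difference of two orbits, gives recurrence.
Volume preservation, the change of variables theorem and Poincar\'e's theorem thus drop out, and so does the exceptional set of initial conditions.

We keep two one-line steps from earlier work: the Cauchy--Schwarz lower bound on the energy \cite{BGP,Bailey} and the telescoping sum for the averages \cite{Bailey}.
The energy itself is the one found in those papers.
Our recurrence step is the standard argument that an isometry of a compact metric space is recurrent at every point.

The proof is complete by the end of Section \ref{sec:main}.
In Section \ref{sec:more} we show that its condition on the learning rates is tight in every game (Proposition \ref{prop:tight}).
We also show that a different choice of $L$ gives the same three guarantees when agents update in a round robin (Proposition \ref{prop:round}), a rule that \cite{Bailey} set aside because of its regret.

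\section{Preliminaries}

Positive definite matrices are symmetric, $\lVert\cdot\rVert$ is the Euclidean or operator norm, and $\lVert x\rVert_W=\lVert W^{1/2}x\rVert$ for positive definite $W$.
Stack the strategies as $x=(x_1,\dots,x_N)$.
Let $A$ have blocks $A^{(ij)}$ with $A^{(ii)}=0$, so that $A^\intercal=-A$, and let $P$ be block diagonal with blocks $P_i$.
Each utility is linear in the agent's own unconstrained strategy, so $x^*$ is a Nash equilibrium exactly when $PAx^*=b$.
Until Section \ref{sec:linear} we take $b=0$, and the set of Nash equilibria is $\ker A=\ker A^\intercal$.

\subsection{Alternating Gradient Descent}

The algorithm of \cite{Bailey} gives each agent $i$ a duplicate with strategy $y_i$.
The originals take a gradient step against the duplicates, and the duplicates then take one against the updated originals.
With positive diagonal matrices of learning rates $D_\eta$ and $D_\gamma$, and with $Q=P$, the rule is
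\begin{equation}\label{eqn:alt}\tag{AltGD}
x^{t+1}=x^t+D_\eta PAy^t,\qquad y^{t+1}=y^t-D_\gamma QA^\intercal x^{t+1}.
\end{equation}
Our proof allows any rectangular $A$ and any positive definite $P$ and $Q$.
It therefore also covers the 2-agent games of \cite[Section 4]{Bailey}, whose equilibria are the pairs with $x\in\ker A^\intercal$ and $y\in\ker A$.

As in \cite{Bailey}, we assume that $P$ commutes with $D_\eta$ and $Q$ with $D_\gamma$.
Then
\[
U=D_\eta P\qquad\text{and}\qquad V=D_\gamma Q
\]
are positive definite, with square roots $P^{1/2}D_\eta^{1/2}$ and $Q^{1/2}D_\gamma^{1/2}$.
The time-averaged strategies are $\bar x^T=\frac1T\sum_{t=1}^{T}x^t$ and $\bar y^T=\frac1T\sum_{t=0}^{T-1}y^t$.
For a bounded orbit, shifting either range by one step changes the average by only $O(1/T)$.

\section{Multiagent Positive-Negative Definite Games}\label{sec:main}

\begin{theorem}[Recurrence, Bounded Orbits, and Convergence]\label{thm:main}
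Suppose $\rho:=\lVert U^{1/2}AV^{1/2}\rVert<2$.
Then \eqref{eqn:alt} has the following properties for every initial condition $(x^0,y^0)$.
\begin{enumerate}
\item (Recurrence): there are iterations $t_1<t_2<\cdots$ with $(x^{t_n},y^{t_n})\to(x^0,y^0)$.
\item (Bounded Orbits): for all $t\geq0$,
\[
\lVert x^t\rVert^2_{U^{-1}}+\lVert y^t\rVert^2_{V^{-1}}\ \leq\ R^2:=
\frac{\lVert x^0\rVert^2_{U^{-1}}+\lVert y^0\rVert^2_{V^{-1}}+\langle x^0,Ay^0\rangle}{1-\rho/2}.
\]
\item (Convergence): for all $T\geq1$, both $\lVert A^\intercal\bar x^T\rVert_V$ and $\lVert A\bar y^T\rVert_U$ are at most $2R/T$.
The time-averaged strategies are within distance $O(1/T)$ of the set of Nash equilibria.
\end{enumerate}
\end{theorem}

Theorem 5.10 of \cite{Bailey} has the product $\lVert U^{1/2}\rVert\,\lVert A\rVert\,\lVert V^{1/2}\rVert$ in place of $\rho$, in both the hypothesis and the orbit bound.
This product is at least $\rho$, so Theorem \ref{thm:main} implies that result.

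\subsection{Energy, Bounded Orbits and Recurrence}

\begin{lemma}\label{lem:main}
Let $L$ be a real square matrix such that $E(z):=\langle z,Lz\rangle\geq c\lVert z\rVert^2$ for all $z$, where $c>0$.
Suppose that
\begin{equation}\label{eqn:L}
Lz^{t+1}=L^\intercal z^t\qquad\text{for all } t\geq0.
\end{equation}
Then $\lVert z^t\rVert^2\leq E(z^0)/c$ for all $t$, and $z^{t_n}\to z^0$ for some $t_1<t_2<\cdots$.
\end{lemma}

\begin{proof}
The energy $E$ is constant along any solution of \eqref{eqn:L}, because
\[
E(z^{t+1})=\langle z^{t+1},L^\intercal z^t\rangle=\langle Lz^{t+1},z^t\rangle=\langle L^\intercal z^t,z^t\rangle=E(z^t).
\]
Hence $c\lVert z^t\rVert^2\leq E(z^0)$.
Being bounded, the orbit has a convergent subsequence $z^{s_n}$, which we thin out so that the gaps $t_n=s_{n+1}-s_n$ strictly increase.
For each $n$, the sequence $t\mapsto z^{t+t_n}-z^t$ also solves \eqref{eqn:L}.
Comparing its energy at $t=0$ and $t=s_n$ gives
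\[
c\lVert z^{t_n}-z^0\rVert^2\leq E(z^{t_n}-z^0)=E(z^{s_{n+1}}-z^{s_n})\to0.\qedhere
\]
\end{proof}

\subsection{$O(1/T)$ Time-Average Convergence to Nash}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $u=U^{-1/2}x$, $v=V^{-1/2}y$, $z=(u,v)$ and $B=U^{1/2}AV^{1/2}$.
Then \eqref{eqn:alt} says $u^{t+1}=u^t+Bv^t$ and $B^\intercal u^{t+1}+v^{t+1}=v^t$, that is,
\[
\begin{bmatrix} I&0\\ B^\intercal&I\end{bmatrix}z^{t+1}=\begin{bmatrix} I&B\\ 0&I\end{bmatrix}z^{t}.
\]
This is \eqref{eqn:L}, with $L$ the matrix on the left.
Since $|\langle u,Bv\rangle|\leq\rho\lVert u\rVert\lVert v\rVert\leq\frac\rho2\lVert z\rVert^2$, we have
\[
E(z)=\lVert z\rVert^2+\langle u,Bv\rangle\geq(1-\rho/2)\lVert z\rVert^2 .
\]
Here $\lVert z\rVert^2=\lVert x\rVert^2_{U^{-1}}+\lVert y\rVert^2_{V^{-1}}$ and $\langle u,Bv\rangle=\langle x,Ay\rangle$, so Lemma \ref{lem:main} gives parts 1 and 2.

Summing \eqref{eqn:alt} over $t=0,\dots,T-1$ gives
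\begin{equation}\label{eqn:sum}
\left(U^{1/2}A\bar y^T,\ -V^{1/2}A^\intercal\bar x^T\right)=\frac{z^T-z^0}{T},
\end{equation}
and the right-hand side has norm at most $2R/T$.
Finally, any matrix $M$ is injective on $(\ker M)^\perp$, so the distance from $w$ to $\ker M$ is at most a constant times $\lVert Mw\rVert$.
Taking $M=U^{1/2}A$ and $M=V^{1/2}A^\intercal$ finishes part 3.
\end{proof}

\subsection{Games with Linear Payouts}\label{sec:linear}

For general $b$, the gradients in the network algorithm are $PAy^t-b$ and $PAx^{t+1}-b$.
Let $x^*$ be a Nash equilibrium, assumed to exist as in \cite[Section 6]{Bailey}.
Since $b=PAx^*$, the shifted sequence $(x^t-x^*,y^t-x^*)$ satisfies \eqref{eqn:alt}.
Theorem \ref{thm:main} applies to it, and so the time-averages approach the equilibrium set $x^*+\ker A$ at rate $O(1/T)$.

\section{Tightness and Round-Robin Updates}\label{sec:more}

This section is not needed for Theorem \ref{thm:main}. We again take $b=0$.

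\subsection{The Bound $\rho<2$ is Tight in Every Game}

Bailey shows with a scalar game that the constant $2$ cannot be improved \cite[Propositions 4.10 and 4.12]{Bailey}.
The usual restriction to a pair of singular vectors (compare \cite{ZY,XBtransfer}) finds such an example inside any game with $\rho\geq 2$.

\begin{proposition}\label{prop:tight}
If $\rho\geq2$, then some orbit of \eqref{eqn:alt} tends to infinity, and its time-averages do not converge to the set of Nash equilibria.
\end{proposition}

\begin{proof}
Choose unit vectors $p,q$ with $Bq=\rho p$ and $B^\intercal p=\rho q$.
The plane of points $z=(\alpha p,\beta q)$ is invariant, and one iteration multiplies $(\alpha,\beta)$ by
\[
\begin{bmatrix}1&\rho\\-\rho&1-\rho^2\end{bmatrix}.
\]
This matrix has determinant $1$ and trace $2-\rho^2\leq-2$, and it is not $-I$.
It therefore has an eigenvalue below $-1$ or a nontrivial Jordan block at $-1$.
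In both cases some orbit has $\liminf_T\lVert z^T\rVert/T>0$.
Identity \eqref{eqn:sum} holds for every $\rho$, and along this orbit its left-hand side does not tend to $0$.
\end{proof}

\subsection{Convergence in a Round Robin}

Suppose now that there are no duplicates and that the $N$ agents update one after another:
\begin{equation}\label{eqn:round}\tag{RoundGD}
x_i^{t+1}=x_i^t+D_{\eta_i}P_i\Big(\sum_{j<i}A^{(ij)}x_j^{t+1}+\sum_{j>i}A^{(ij)}x_j^{t}\Big).
\end{equation}
If payouts are collected after every individual update, this rule can have linear regret \cite[Proposition 5.2]{Bailey}.
Its time-averages converge nonetheless.
Let $K$ be the strictly upper block triangular part of $A$, so that $A=K-K^\intercal$.

\begin{proposition}\label{prop:round}
Suppose $\sigma:=\lVert U^{1/2}(K+K^\intercal)U^{1/2}\rVert<2$.
Then every orbit of \eqref{eqn:round} is bounded and recurrent, and its time-average is within distance $O(1/T)$ of the set of Nash equilibria.
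\end{proposition}

\begin{proof}
The rule is $Lx^{t+1}=L^\intercal x^t$ with $L=U^{-1}+K^\intercal$, and
\[
\langle x,Lx\rangle=\lVert x\rVert^2_{U^{-1}}+\tfrac12\langle x,(K+K^\intercal)x\rangle\geq(1-\sigma/2)\lVert x\rVert_{U^{-1}}^2 .
\]
Lemma \ref{lem:main} gives boundedness and recurrence.
Moreover $Ax^t=(L^\intercal-L)x^t=L(x^{t+1}-x^t)$, so $A\bar x^T=L(x^{T+1}-x^1)/T=O(1/T)$.
\end{proof}

The hypothesis here involves $K+K^\intercal$ rather than $A$, so it differs from that of Theorem \ref{thm:main}.
In a zero-sum game with $k$ strategies per agent and payoff entries in $[-1,1]$, the symmetric matrix $K+K^\intercal$ has absolute row sums at most $k(N-1)$.
Any common learning rate $\eta<2/(k(N-1))$ then suffices.

\section{Conclusion}

In a positive-negative definite game, an iteration of alternating gradient descent solves $Lz^{t+1}=L^\intercal z^t$ and therefore conserves $\langle z,Lz\rangle$.
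Applied to one orbit, this fact gives the orbit bound and with it the $O(1/T)$ rate.
Applied to the difference of two orbits, it gives recurrence from every initial condition.

\end{document}
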